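# Statistical and Computational Limits of Graph-Constrained Fusion Learning for Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

Fusion learning estimates the coefficient functions of many small subgroups by pooling them along a similarity graph. We determine what any given graph contributes when the coefficients differ across at most $\tau$ of its edges. We assume independent plots, smooth coefficients, sub-Gaussian errors and sub-Gaussian predictors with known covariance. For every graph, allocation of plots and number of groups, a packing index $\Phi$ gives the minimax estimation risk up to logarithms. A second index $\Psi$ gives, up to logarithms, the smallest detectable genotype-by-environment interaction. This result needs two plots per genotype, and its lower bound needs Gaussian predictors, unknown unequal error variances and $\Psi$ above its smallest possible value. For a fixed number of groups, a semidefinite program followed by segmentation attains the rate $\Phi+\Psi$ in polynomial time, up to logarithms. With three or more groups and Gaussian predictors, no polynomial-time estimator improves this rate by a power of the sample size on any sequence of graphs, under a nonuniform form of the $k$-part bipartite planted clique conjecture. Under these conditions, the best polynomial-time estimation rate is thus the minimax estimation rate plus the minimax detection rate.

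**Key Words:** Detection boundary; Graph-constrained fusion; Heterogeneity; Minimax rate; Statistical–computational gap.

## 1. INTRODUCTION

A trial that studies genotype-by-environment (G × E) interaction usually has many genotypes and few plots for each. Yu et al. (2023) describe such trials by a multi-group functional linear model (FLM). The response of plot $i$, planted with genotype $k$, is

$$
Y_i=\beta_k+\sum_{\ell=1}^L\int_{\mathcal T}X_{i\ell}(t)\alpha_{k\ell}(t)\,dt+\varepsilon_i, \tag{1}
$$

where the $X_{i\ell}$ are weather curves and the genotypes fall into unknown groups with shared coefficients.

Yu et al. fuse estimates along the edges of a kinship graph. Since a group may be scattered over the graph in several pieces, they add a second fit that merges similar pieces. Their theory covers the complete graph with growing subgroup sizes, which leaves three questions open. How much accuracy does a given graph provide? Can scattered pieces be merged both quickly and optimally? When the fit returns a single group, as it does for their maize data, how much interaction could have been missed?

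This paper answers these questions for every graph, assuming independent plots, sub-Gaussian data and a known predictor covariance. Let $N$ be the number of plots. Suppose that there are at most $M$ groups and that at most $\tau$ edges join different groups. We define two indices, $\Phi_M$ and $\Psi$, by packing disjoint sets with small boundaries into the graph. Up to logarithms, we prove the following.

1. The minimax estimation risk is $\Phi_M/N$. One plot per genotype is enough, and the groups need not be separated.
2. With two plots per genotype, interaction of size $\Psi/N$ can be detected. For Gaussian predictors, unknown unequal error variances and an unrestricted number of groups, this is optimal whenever $\Psi$ exceeds its smallest possible value.
3. For fixed $M$, the risk $(\Phi_M+\Psi)/N$ is attainable in polynomial time. For $M\ge3$ and Gaussian predictors, its exponent cannot be improved under a planted clique assumption.

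For example, take a path with a bounded number of plots per genotype, three groups, smoothness one and $\tau=N^{1/3}$. The minimax risk is $N^{-2/3}$, while the best polynomial-time risk is $N^{-3/5}$. On a square lattice both are $N^{-2/3}$.

The closest work on estimation is that of Fan and Guan (2018), who study scalar piecewise-constant signals on graphs. Their polynomial-time estimator is minimax over edge-count classes up to a factor depending on the average degree, and minimax over suitably weighted classes. Sharpnack et al. (2013) study the corresponding scalar detection problem. For a single FLM, estimation and testing rates are given by Cai and Yuan (2012) and Hilgert et al. (2013). Computational gaps are known in sparse principal component analysis and submatrix detection (Berthet and Rigollet 2013; Ma and Wu 2015). There is also evidence for them in clustering with many groups or structured features (Even et al. 2024; Su and Qiu 2025).

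For one fixed family of disjoint sets, the obstruction that we meet is the familiar one from sparse principal component analysis. Our main task is to show that a few such families control an arbitrary graph, and that one algorithm is optimal for all of them at once. We use the decomposition trees of Räcke (2002) for this purpose. The algorithm also borrows depth-first ordering from Madrid Padilla et al. (2018), cross-products within small batches from Kong et al. (2020), and the convex relaxation of projections from Vu et al. (2013).

Section 2 defines the indices and procedures, and Section 3 describes their computation. Section 4 states the theorems. Section 5 applies them to particular graphs, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

## 2. METHODOLOGY

### 2.1. MULTI-GROUP FLMS ON A GRAPH

Let $G$ be a simple graph, possibly disconnected, on the genotypes $V=\{1,\dots,K\}$. Genotype $k$ has $n_k\ge1$ plots, and $N=\sum_kn_k\ge3$. We call $(G,n_1,\dots,n_K)$ the *design*. For $S\subseteq V$, let $N_S=\sum_{k\in S}n_k$, and let $\partial(S)$ be the number of edges leaving $S$.

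The predictor curves have mean zero and a known covariance operator $\Gamma$ of infinite rank. Put $x_{i1}=1$, and let $x_{i2},x_{i3},\dots$ be the standardized principal component scores of plot $i$. Model (1) becomes

$$
Y_i=\langle x_i,\theta_k\rangle+\varepsilon_i,\qquad \|\theta_k\|^2=\beta_k^2+\|\boldsymbol\alpha_k\|_\Gamma^2,
$$

where $\|\boldsymbol\alpha\|_\Gamma^2=\langle\boldsymbol\alpha,\Gamma\boldsymbol\alpha\rangle$. The loss is the excess prediction error in a new environment,

$$
\mathcal L(\hat\theta,\theta)=N^{-1}\sum_kn_k\|\hat\theta_k-\theta_k\|^2 .
$$

A *group* is a maximal set of genotypes with the same $\theta_k$. An edge is *cut* if it joins different groups. If the components of (1) have different partitions, as Yu et al. allow, we use their common refinement. Its number of groups is at most the product of theirs, and its number of cut edges is at most the sum.

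### 2.2. TWO PACKING INDICES

A triple $(q,B,m)$ of positive integers with $q\le B\le q^2$ is *$\tau$-admissible* if there are $B$ disjoint sets $S\subseteq V$ with

$$
m\le N_S<2m,\qquad \partial(S)\le\tau/q .
$$

Any $q$ of these sets can then receive new coefficients while at most $\tau$ edges are cut. For a smoothness $s$, define

$$
\Phi_M(\tau)=\max\Big\{q+(q\wedge M)^{\frac{2s}{2s+1}}(qm)^{\frac1{2s+1}}\Big\},\qquad
\Psi(\tau)=\max\big(qmB^{2s}\big)^{\frac1{4s+1}}, \tag{2}
$$

with both maxima taken over $\tau$-admissible triples. The triple $(1,1,N)$ is always admissible. Hence $\Phi_M\ge N^{1/(2s+1)}$ and $\Psi\ge N^{1/(4s+1)}$.

### 2.3. THREE FUSION ESTIMATORS

Section 3.1 builds two objects from the design alone. The first is an ordering of $V$. The second is a collection of $O(\log^4N)$ *classes*, each of which is a family of disjoint subsets of $V$.

The vector $\xi_i=x_iY_i$ has mean $\theta_k$. For each $d=1,2,4,\dots$ with $d\le N$, we treat the block of coordinates $d\le j<2d$ separately. Let $\Xi$ be the $N\times d$ matrix whose rows are these blocks of the $\xi_i$.

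For a family $\mathcal F$ of disjoint sets, let $H_{\mathcal F}$ be the $N\times N$ projection that averages over the plots of each set and gives zero elsewhere. For a partition $\omega$ of $V$, let $|\omega|$ be its number of parts. Let $h(\omega)$ be the number of maximal runs of consecutive genotypes that lie in one part. We call $\omega$ a *segmentation* if $h(\omega)=|\omega|$. In (3) and (5), the zero fit is also allowed, with penalty zero.

The *exhaustive estimator* is the fit $H_\omega\Xi$ that minimizes

$$
\|\Xi-H_\omega\Xi\|_F^2+\lambda\{d|\omega|+h(\omega)\} \tag{3}
$$

over all partitions. The *one-step estimator* minimizes (3) over segmentations only, so it never merges separate runs.

The *two-step estimator* first learns the span of the group coefficients from the whole graph. Let $A_{\mathcal F}$ be $H_{\mathcal F}$ with its diagonal set to zero. Call $\mathcal F$ *basic* if it is a whole class or consists of one set from a class. Solve

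$$
\min_{0\preceq P\preceq I_d}\operatorname{tr}P\quad\text{subject to}\quad
\big\langle I-P,\ \Xi^\top A_{\mathcal F}\Xi\big\rangle\le\lambda\sqrt{|\mathcal F|d}\ \text{ for all basic }\mathcal F. \tag{4}
$$

Let $\hat\Pi$ project onto the eigenvectors of the solution with eigenvalue at least $1/2$, and let $r$ be its rank. The estimate is the fit $H_\omega\Xi\hat\Pi$ that minimizes, over segmentations,

$$
\|\Xi-H_\omega\Xi\hat\Pi\|_F^2+\lambda r\{d+h(\omega)\}. \tag{5}
$$

For all three estimators, we join the blocks, set the remaining coordinates to zero, and project each $\hat\theta_k$ onto the ball of radius $R$, the constant in (A1) below.

### 2.4. A TEST FOR G × E INTERACTION

Suppose that all $n_k\ge2$. Let $D$ be the centering projection on $\mathbb R^N$. Let $D_k$ project onto the vectors that are supported on the plots of genotype $k$ and sum to zero. The diagonal of $DH_{\mathcal F}D$ has a common value $a_k$ on those plots. Define

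$$
A^\circ_{\mathcal F}=DH_{\mathcal F}D-\sum_k\frac{n_ka_k}{n_k-1}D_k .
$$

The test rejects the hypothesis $\boldsymbol\alpha_1=\dots=\boldsymbol\alpha_K$ if, for some block $d\ge2$ and some basic $\mathcal F$,

$$
\operatorname{tr}(\Xi^\top A^\circ_{\mathcal F}\Xi)>\lambda\sqrt{|\mathcal F|d}. \tag{6}
$$

The block $d=1$ is omitted because it contains only the intercepts.

## 3. IMPLEMENTATION

### 3.1. THE CLASSES AND THE ORDERING

We use the following theorem of Räcke (2002), made algorithmic by Bienkowski et al. (2003) and Harrelson et al. (2003).

**Decomposition theorem.** *Consider a connected graph with $p$ vertices and polynomially bounded integer capacities. One can construct in polynomial time a tree of height $O(\log p)$, whose leaves are the vertices, with the following property. Give each tree edge the capacity of the graph cut that it induces. Then every feasible multicommodity flow between leaves of the tree can be routed in the graph with capacities multiplied by $\rho=O(\log^4p)$.*

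The max-flow min-cut theorem, applied in the tree, gives the consequence that we need. Any set of leaves can be separated from the other leaves by deleting tree edges whose total capacity is at most $\rho$ times the cut capacity of that set in the graph. Our capacities are polynomially bounded in $N$, and we use the resulting bounds $O(\log N)$ for the height and $O(\log^4N)$ for $\rho$.

Let $\varphi$ range over the powers of two in $(1/(2N),K^2]$. Give the edges of $G$ capacity one, and join a new vertex $o$ to each genotype $k$ with capacity $\varphi n_k$. After rescaling the capacities to integers, the theorem gives a tree $T_\varphi$, which we root at $o$. Each tree edge defines the set $S$ of genotypes below it. On the original scale, its capacity is

$$
c_\varphi(S)=\partial(S)+\varphi N_S .
$$

The extra vertex lets one capacity control both the boundary and the size of a set.

We index these sets by their edges and discard empty ones. A *class* consists of the sets from one tree and one depth with $N_S\in[m,2m)$ and $c_\varphi(S)\in[b,2b)$, where $m$ and $b$ are given powers of two. Sets in a class are disjoint, and there are $J=O(\log^4N)$ classes.

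Let $\varphi_0\le1/N$ be the smallest value of $\varphi$. The ordering of $V$ is the depth-first order of the leaves of $T_{\varphi_0}$. Every set from that tree is an interval in this ordering.

### 3.2. TUNING AND COMPUTATION

We take $\lambda=C_0\log^2N$, where $C_0$ is large enough in terms of the constants $R$ and $c_0$ below. None of the procedures uses $s$, $\tau$ or $M$.

Minimization over segmentations is a standard dynamic program. Problem (4) is a semidefinite program of polynomial size, and $P=I$ is feasible. Any feasible point whose trace is within one of the minimum suffices. The one-step estimator, the two-step estimator and the test therefore run in polynomial time.

## 4. ASYMPTOTICS

We use the following assumptions.

**(A1)** For some $s\ge1/2$ and $R>0$, we have $\sum_{j\ge d}\theta_{kj}^2\le R^2d^{-2s}$ for all $k$ and all $d\ge1$.

**(A2)** The $x_i$ are independent and identically distributed. For every unit vector $v$, $\mathrm E\langle x_i,v\rangle^2=1$ and $\mathrm E\exp(\langle x_i,v\rangle^2/c_0^2)\le2$.

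**(A3)** The errors are independent of one another and of the predictors, and $\mathrm Ee^{t\varepsilon_i}\le e^{t^2/2}$ for all real $t$. Their laws are unknown and may differ.

Assumption (A1) holds on the Sobolev ellipsoid $\sum_jj^{2s}\theta_{kj}^2\le R^2$. Assumption (A2) holds for Gaussian curves. The unit bound in (A3) only fixes the scale of the response.

Let $\mathcal P(\tau,M)$ contain the arrays that satisfy (A1), have at most $M$ groups and cut at most $\tau$ edges, where $\tau$ is a positive integer. Write $\mathcal R(\hat\theta;\tau,M)$ for the supremum of $\mathrm E\mathcal L(\hat\theta,\theta)$ over this class and over the error laws in (A3).

Positive constants $c$ and $C$ depend only on $s$, $R$, $c_0$ and $C_0$. The symbol $\Lambda$ denotes $C$ times a universal power of $\log N$. All three may change from line to line.

### 4.1. MINIMAX ESTIMATION AND DETECTION

**Theorem 1.** *Under (A1)–(A3), for every design, every $\tau$ and every $2\le M\le K$,*

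$$
c\,\frac{\Phi_M(\tau)}N\le\inf_{\hat\theta}\mathcal R(\hat\theta;\tau,M)\le\Lambda\,\frac{\Phi_M(\tau)}N .
$$

*The exhaustive estimator attains the upper bound for all $M$. The one-step estimator attains it for $M=K$.*

We measure interaction by

$$
\mathcal H=N^{-1}\sum_kn_k\|\boldsymbol\alpha_k-\bar{\boldsymbol\alpha}\|_\Gamma^2,\qquad \bar{\boldsymbol\alpha}=N^{-1}\sum_kn_k\boldsymbol\alpha_k .
$$

The remaining lower bounds use one more assumption.

**(B1)** The scores $x_{ij}$, $j\ge2$, are independent standard normal variables.

**Theorem 2.** *Assume (A1)–(A3). Consider any design with all $n_k\ge2$, and arrays whose coefficient functions differ across at most $\tau$ edges.*

*(i) The test (6) rejects with probability at most $1/N$ if $\mathcal H=0$. It rejects with probability at least $1-1/N$ if $\mathcal H\ge\Lambda\Psi(\tau)/N$.*

*(ii) Assume also (B1) and $\Psi(\tau)>N^{1/(4s+1)}$. For every test of $\mathcal H=0$ against $\mathcal H\ge c\Psi(\tau)/N$, the two worst-case error probabilities, over arrays and error laws, sum to at least $1/2$.*

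### 4.2. ESTIMATION IN POLYNOMIAL TIME

**Theorem 3.** *Under (A1)–(A3), for every design, every $\tau$ and every $2\le M\le K$, the two-step estimator satisfies*

$$
\mathcal R(\hat\theta;\tau,M)\le\Lambda M^2\,\frac{\Phi_M(\tau)+\Psi(\tau)}N .
$$

The converse rests on the $k$-part bipartite planted clique problem. We observe a $B_0\times d$ binary matrix whose rows are divided into $q_0$ known parts of equal size. Under the null, its entries are independent fair bits. Under the alternative, one uniform row from each part and a uniform set of $d_1$ columns are chosen, and the entries where they meet are set to one.

**(B2)** Along any sequence in which $B_0,d\to\infty$ are polynomially related, $q_0=o(\sqrt{B_0})$ and $d_1=o(\sqrt d)$, no randomized polynomial-time test with advice of polynomial length has both error probabilities tending to zero.

This is the nonuniform version of the corresponding case of Conjecture 2.3 in Brennan and Bresler (2020). We use advice only to describe the design and a maximizing packing. As is usual for such reductions, real arithmetic and Gaussian sampling count as elementary operations.

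**Theorem 4.** *Assume (A1)–(A3), (B1) and (B2). Fix $M\ge3$, $\eta>0$ and a randomized polynomial-time estimator $\hat\theta$. For all sufficiently large $N$, every design with $K\ge M$ and every $\tau$,*

$$
\mathcal R(\hat\theta;\tau,M)\ge N^{-\eta}\,\frac{\Phi_M(\tau)+\Psi(\tau)}N .
$$

*If in addition $\Psi(\tau)\ge N^\eta\Phi_M(\tau)$, then $\mathcal R(\hat\theta;\tau,M)\ge\Psi(\tau)/(N\log^5N)$.*

**Remark 1.** Taking $B=q^2$ in (2) shows what merging is worth. Apart from the cost of estimating the $M$ shared coefficients, a piece with $m$ plots contributes to $N\mathcal L$ roughly as follows: $m^{1/(2s+1)}$ if it is fitted alone, $m^{1/(4s+1)}$ if pieces are merged in polynomial time, and $1$ if they are merged by exhaustive search.

**Remark 2.** For fixed $M$, a misleading graph costs only logarithms. Every admissible triple has $q\le B\le K$ and $qm\le N$. Thus $\Phi_M+\Psi$ is at most a constant times $K+N^{1/(2s+1)}$, whatever the graph and $\tau$. With equal $n_k$, this is the order of $\Phi_M$ for the graph with no edges. In particular, that graph has no computational gap.

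## 5. APPLICATION TO PENALTY GRAPHS

Let all $n_k$ equal a fixed $n\ge2$, fix $M\ge3$, and let $4\le\tau\le\sqrt K$. In this section, constants may also depend on $n$ and $M$.

### 5.1. EXAMPLE 1: A PATH

Every nonempty proper subset has a boundary edge, so admissible triples satisfy $q\le\tau$ and $Bm\le N$. Intervals have at most two boundary edges, and they attain these bounds up to constants. Hence

$$
\Phi_M\asymp\tau+N^{\frac1{2s+1}},\qquad
\Phi_K\asymp(N\tau^{2s})^{\frac1{2s+1}},\qquad
\Psi\asymp(N\tau^{4s-1})^{\frac1{4s+1}} .
$$

For $\tau=N^a$, Theorem 4 gives a polynomial gap whenever $2s/\{(2s+1)(4s-1)\}<a<1/2$. This interval is nonempty for every $s>1/2$.

### 5.2. EXAMPLE 2: A SQUARE LATTICE

If $B\ge2$, each set of a packing holds at most two thirds of the plots. The lattice isoperimetric inequality then gives $q\le C\tau/\sqrt m$. Together with packings of single vertices, this yields

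$$
\Phi_M\asymp\Phi_K\asymp\tau+N^{\frac1{2s+1}},\qquad \Psi\asymp\tau+N^{\frac1{4s+1}} .
$$

**Table 1.** Rates up to logarithms for $s=1$ and $\tau=N^{1/3}$, under the assumptions of Section 4.

| Graph | Minimax, any number of groups | Minimax, $M$ groups | Polynomial time, $M$ groups | Detection |
|---|---|---|---|---|
| No edges | $1$ | $1$ | $1$ | $N^{-2/5}$ |
| Path | $N^{-4/9}$ | $N^{-2/3}$ | $N^{-3/5}$ | $N^{-3/5}$ |
| Square lattice | $N^{-2/3}$ | $N^{-2/3}$ | $N^{-2/3}$ | $N^{-2/3}$ |

Spanning trees are attractive penalty graphs because they are cheap to use. Table 1 shows a cost of this choice. Replacing a lattice by a spanning path, with the same bound $\tau$, preserves the minimax rate for $M$ groups but worsens the rate that can be guaranteed in polynomial time.

## 6. DISCUSSION

Under our assumptions, a penalty graph affects the rates of fusion learning only through its packings by sets with small boundary. Merging becomes hard when the graph has many large, weakly attached families and only a few of them deviate. The extra error is then of the same order as the interaction that no test can detect when the number of groups is unrestricted.

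Several restrictions remain. The logarithmic factors are not optimized, and we have not studied the procedures numerically. Theorem 4 is conditional on (B2). The polynomial-time rate is not determined for $M=2$, or when $M$ grows like a power of $N$. Unknown predictor covariance, and weather curves shared by the plots of one field, also need further work.

## SUPPLEMENTARY MATERIAL

For the upper bounds we may assume $\tau\le K^2$, since larger values give the same class and the indices are nondecreasing in $\tau$.

### S.1. GRAPH LEMMAS

**Lemma 1.** *If $a\ge1$ and $(q,B,m)$ is $a\tau$-admissible, then for every $d>0$,*

$$
q+\min\{qmd^{-2s},(q\wedge M)d\}\le2a\,\Phi_M(\tau),\qquad
\min\{qmd^{-2s},\sqrt{Bd}\}\le2a\,\Psi(\tau).
$$

*Proof.* Bound each minimum by the weighted geometric mean in which $d$ cancels. This gives the two expressions in (2).

If $q<a$, they are at most $a$ times their values at $(1,1,N)$. Otherwise put $q'=\lfloor q/a\rfloor\ge q/(2a)$ and $B'=B\wedge q'^2\ge B/(2a)^2$. Then $(q',B',m)$ is $\tau$-admissible, and each expression decreases by a factor of at most $2a$. ∎

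Let $\mathcal F$ be a nonempty subfamily of a class $\mathcal C$ with size parameter $m$. Its *triple* is $(q,B,m)$, where $q=|\mathcal F|$ and $B=|\mathcal C|\wedge q^2$.

**Lemma 2.** *Let $V_1,\dots,V_p$ be disjoint sets with union $V_*$. Suppose that $\sum_j\partial(V_j)\le2\tau$ and $\varphi N_{V_*}\le\tau$. There is a family $F$ of sets from $T_\varphi$ with the following properties.*

*(a) $\sum_{S\in F}c_\varphi(S)\le3\rho\tau$.*

*(b) Every vector-valued $g$ that is constant on each $V_j$ and zero outside $V_*$ can be written as $g=\sum_{S\in F}g_S1_S$, with $\|g_S\|\le2\max_k\|g_k\|$.*

*(c) For every class $\mathcal C$ that meets $F$, the triple of $F\cap\mathcal C$ is $6\rho\tau$-admissible.*

*Proof.* Separate each $V_j$ from the other leaves by tree edges of total capacity at most $\rho c_\varphi(V_j)$. Let $F$ be the union of these edge sets. This gives (a).

After these edges are deleted, a component that contains a leaf of $V_j$ contains no leaf outside $V_j$. Extend $g$ to the tree so that it is constant on components and zero on those that miss $V_*$. In particular, $g(o)=0$. Summing the increments of $g$ along the path from $o$ to a leaf gives (b).

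If $F$ has $q$ sets in a class with capacity parameter $b$, then $qb\le3\rho\tau$. Every set in that class has boundary less than $2b\le6\rho\tau/q$, which gives (c). ∎

For vector-valued $f$ on $V$, write

$$
\mathcal E=\sum_kn_k\|f_k\|^2,\qquad \bar f_S=N_S^{-1}\sum_{k\in S}n_kf_k,\qquad E(\mathcal F)=\sum_{S\in\mathcal F}N_S\|\bar f_S\|^2 .
$$

The next lemma reduces an arbitrary graph to one family of disjoint sets.

**Lemma 3.** *Fix a partition of $V$ into $M$ parts that cuts at most $\tau$ edges. There is a list of at most $J2^M$ subfamilies of classes, each with a $6\rho\tau$-admissible triple, with the following property. If $f$ is constant on the parts, $\max_k\|f_k\|\le2R$ and $\mathcal E\ge2$, then some listed $\mathcal F$ satisfies*

$$
\mathcal E\le\Lambda_1E(\mathcal F),\qquad\Lambda_1=C\rho J\log N .
$$

*Proof.* For each nonempty union $V_*$ of parts, choose $\varphi$ with $\tau/2<\varphi N_{V_*}\le\tau$. Apply Lemma 2 to the parts in $V_*$, and list the nonempty families $F\cap\mathcal C$.

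Genotypes with $\|f_k\|^2<1/N$ contribute at most $1\le\mathcal E/2$. The other norms lie in $O(\log N)$ dyadic ranges. So for some $a>0$, the set $V_*=\{k:a\le\|f_k\|<2a\}$ satisfies $\mathcal E\le Ca^2N_{V_*}\log N$.

Let $g_k=f_k/\|f_k\|$ on $V_*$, and let $g_k=0$ elsewhere. By Lemma 2(b) and the Cauchy–Schwarz inequality,

$$
aN_{V_*}\le\sum_kn_k\langle f_k,g_k\rangle=\sum_{S\in F}N_S\langle\bar f_S,g_S\rangle
\le2\Big(\sum_{S\in F}N_S\Big)^{1/2}E(F)^{1/2}.
$$

Lemma 2(a) gives $\sum_{S\in F}N_S\le3\rho\tau/\varphi\le6\rho N_{V_*}$. Hence $a^2N_{V_*}\le24\rho E(F)$. Finally, some class carries at least a fraction $1/J$ of $E(F)$. ∎

### S.2. NOISE BOUNDS

We first reduce to sub-Gaussian noise. Since $Y_i$ is sub-Gaussian, we can choose $y_0=C\sqrt{\log N}$ so that $\Pr(|Y_i|>y_0)$ and $\mathrm EY_i^21\{|Y_i|>y_0\}$ are at most $N^{-6}$. By Bessel's inequality, $b_i=\mathrm E\,\xi_i1\{|Y_i|>y_0\}$ has norm at most $N^{-3}$. With independent $\zeta_i\sim\mathrm{Bernoulli}(N^{-3})$, define

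$$
\tilde\xi_i=\xi_i1\{|Y_i|\le y_0\}+N^3\zeta_ib_i .
$$

This vector has the same mean as $\xi_i$. With probability at least $1-2N^{-2}$, we have $\tilde\xi_i=\xi_i$ for all $i$. We may therefore analyze the procedures with $\tilde\xi_i$ in place of $\xi_i$.

In each block we then have $\Xi=\Theta+W$, where $\Theta$ holds the true coefficients. By (A2), the independent rows of $W$ satisfy

$$
\mathrm Ee^{\langle v,w_i\rangle}\le e^{\nu^2\|v\|^2/2},\qquad\nu^2=C\log N .
$$

The constants in this subsection do not depend on $C_0$ or $s$. The loss of our estimators is at most $4R^2$, so events of probability $O(N^{-2})$ do not affect the risk bounds.

**Lemma 4.** *For $t\ge1$ and nonrandom matrices as specified, each of the following bounds holds with probability at least $1-2e^{-t}$.*

*(a) For any $U$, $|\langle W,U\rangle|\le C\nu\sqrt t\,\|U\|_F$.*

*(b) For a projection $H$ of rank $p$,*

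$$
\|HW\|_F^2\le C\nu^2(pd+t),\qquad\|HW\|_{\rm op}^2\le C\nu^2(p+d+t).
$$

*(c) Let $A$ be symmetric with zero diagonal, $\|A\|_{\rm op}\le1$ and $\|A\|_F^2\le2q$, where $q\ge1$. For a projection $\Pi$,*

$$
|\langle\Pi,W^\top AW\rangle|\le C\nu^2t\sqrt{qd},\qquad
\|W^\top AW\|_{\rm op}\le C\nu^2t(\sqrt{qd}+d).
$$

*Proof.* Part (a) is the sub-Gaussian tail bound. Part (b) follows from (a) and $1/4$-nets of the relevant unit spheres.

For (c) we follow the proof of the Hanson–Wright inequality (Vershynin 2018, Chapter 6). Let $Q=\sum_{i\ne j}A_{ij}w_i^\top\Pi w_j$. For a uniform random subset $I$ of the plots, $Q$ is four times the average over $I$ of the same sum restricted to $i\in I$, $j\notin I$.

For fixed $I$, the restricted sum is bilinear in two independent sub-Gaussian vectors. Its matrix is a submatrix of $A\otimes\Pi$, with singular values $\sigma_l\le1$. Replacing the two vectors in turn by $N(0,\nu^2I)$ vectors can only increase its moment generating function, which at $4u$ becomes $\prod_l(1-16u^2\nu^4\sigma_l^2)^{-1/2}$. Jensen's inequality now gives

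$$
\mathrm Ee^{uQ}\le\exp(Cu^2\nu^4q\operatorname{rank}\Pi)\qquad\text{for }|u|\nu^2\le1/6 .
$$

Thus $|Q|\le C\nu^2\{(qt\operatorname{rank}\Pi)^{1/2}+t\}$ with the stated probability, which proves the first bound. For the second, apply this to $\Pi=vv^\top$ over a $1/4$-net of the unit sphere, with $t+3d$ in place of $t$. ∎

### S.3. PROOF OF THEOREM 1

*An oracle inequality.* We use the penalized least squares argument of Birgé and Massart (2001). There are at most $N^{2h}$ partitions with $h$ runs. For partitions $\omega,\omega'$ with $h$ and $h'$ runs, let $H$ project onto the sum of the ranges of $H_\omega$ and $H_{\omega'}$. One of the two may be the zero fit, with no parts and no runs.

Apply Lemma 4(b) with $t=C(h+h')\log N$. With probability at least $1-N^{-2}$, for all pairs and all blocks,

$$
\|HW\|_F^2\le\tfrac\lambda4\{d(|\omega|+|\omega'|)+h+h'\},\qquad
\|HW\|_{\rm op}^2\le\tfrac\lambda4(d+h+h').
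$$

Let $\hat U$ be the selected fit, with penalty $\hat p$. Let $U$ be any matrix in one of the competing models, with penalty $p$. For (3), the first bound gives

$$
\langle W,\hat U-U\rangle\le\tfrac12(\hat p+p)^{1/2}\|\hat U-U\|_F .
$$

For (5), the second bound gives the same inequality, because $\|HW\hat\Pi\|_F^2\le r\|HW\|_{\rm op}^2$. This holds even though $\hat\Pi$ depends on the data. Minimality of $\hat U$ now implies

$$
\|\hat U-\Theta\|_F^2+\hat p\le\|U-\Theta\|_F^2+p+(\hat p+p)+\tfrac14\|\hat U-U\|_F^2,
$$

and therefore

$$
\|\hat U-\Theta\|_F^2\le3\|U-\Theta\|_F^2+4p. \tag{7}
$$

*Upper bound.* For $d>N^{1/(2s+1)}$, take $U=0$ and use $\|\Theta\|_F^2\le R^2Nd^{-2s}\le R^2N^{1/(2s+1)}$. Coordinates beyond the last block contribute at most $R^2$ to $N\mathcal L$.

Now let $d\le N^{1/(2s+1)}$. Apply Lemma 2 to all the groups, with $\varphi=\varphi_0$. Then $\Theta$ is a linear combination of indicators of the intervals in $F$. Call a class that meets $F$ *light* if its triple satisfies $qmd^{-2s}\le(q\wedge M)d$, and *heavy* otherwise.

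The endpoints of the heavy sets of $F$ divide $V$ into at most $1+2\sum_{\rm heavy}q$ intervals. On each interval, $\Theta$ is constant outside the light sets of $F$. Let $U$ take that constant value on the whole interval. If light sets cover the interval, use any row of $\Theta$. Then $U$ has at most $M$ distinct rows, and

$$
\|U-\Theta\|_F^2\le8R^2\sum_{\rm light}qmd^{-2s},\qquad
p\le\lambda\Big[d+1+2\sum_{\rm heavy}\{(q\wedge M)d+q\}\Big].
$$

By Lemmas 1 and 2(c), both quantities are at most $\Lambda\Phi_M(\tau)$. Summing (7) over the $O(\log N)$ blocks proves the bound. For the one-step estimator, use the same intervals as a segmentation and put $M=K$.

*Lower bound.* Take standard normal errors. The Kullback–Leibler divergence between two arrays is then $N\mathcal L/2$. We use Assouad's lemma (Tsybakov 2009, Theorem 2.12) in the following form. If a class contains a hypercube with $p$ orthogonal edges, each of squared length between $c$ and $1$ in the metric $N\mathcal L$, then the minimax risk is at least $c'p/N$.

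Take $q$ sets from a $\tau$-admissible packing, and put $\theta_k=0$ outside them. At most $\tau$ edges are cut in both constructions below.

First, let the second coordinate on each set be $0$ or $c/\sqrt m$. This gives at most two groups and the bound $cq/N$.

Second, put $p=q\wedge(M-1)$ and form $p$ disjoint unions of $\lfloor q/p\rfloor$ sets. Each union has between $m'=m\lfloor q/p\rfloor$ and $2m'$ plots. Let $d=\lceil m'^{1/(2s+1)}\rceil$. On each union, let each of the coordinates $d+1,\dots,2d$ be $0$ or $c/\sqrt{m'}$. For small $c$, (A1) holds, and there are at most $M$ groups. The bound is

$$
cpd/N\ge c'(q\wedge M)^{\frac{2s}{2s+1}}(qm)^{\frac1{2s+1}}/N .
$$

Maximizing over admissible triples completes the proof. ∎

### S.4. PROOF OF THEOREM 2

*Part (i).* The matrix $DH_{\mathcal F}D$ is a positive semidefinite contraction with squared Frobenius norm at most $|\mathcal F|$. Its range consists of vectors that are constant within genotypes, so it is orthogonal to the range of every $D_k$. All entries of its $k$th diagonal block equal $a_k$. Hence $0\le n_ka_k\le1$ and $\sum_kn_k^2a_k^2\le|\mathcal F|$.

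It follows that $A^\circ_{\mathcal F}$ has zero diagonal, operator norm at most one and squared Frobenius norm at most $2|\mathcal F|$. It is also additive over the sets of $\mathcal F$. With $f=D\Theta$,

$$
\operatorname{tr}(\Xi^\top A^\circ_{\mathcal F}\Xi)=E(\mathcal F)+2\langle DH_{\mathcal F}f,W\rangle+\operatorname{tr}(W^\top A^\circ_{\mathcal F}W). \tag{8}
$$

If $\mathcal H=0$, then $f=0$ in every block $d\ge2$. Lemma 4(c) and a union bound give the stated level.

Now consider any array, and any block $d\ge2$ with $\mathcal E\ge2$. Let $\mathcal F\subseteq\mathcal C$ be the nonrandom family given by Lemma 3, with triple $(q,B,m)$. By Lemma 4(a) and (c), outside an event of total probability $N^{-2}$, the statistic (8) for each $\mathcal G\in\{\mathcal F,\mathcal C\}$ is at least

$$
E(\mathcal G)-\sqrt{\lambda E(\mathcal G)}-\lambda\sqrt{|\mathcal G|d}.
$$

Suppose that the test accepts. The statistic for $\mathcal C$ is then at most $\lambda\sqrt{|\mathcal C|d}$. By additivity, the statistic for $\mathcal F$ is at most $\lambda q\sqrt d$. Since $E(\mathcal F)\le E(\mathcal C)$, we obtain $E(\mathcal F)\le5\lambda\sqrt{Bd}$.

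Assumption (A1) also gives $E(\mathcal F)\le8R^2qmd^{-2s}$. Lemmas 1 and 3 therefore yield $\mathcal E\le\Lambda\Psi(\tau)$. Summing over blocks, and adding at most $R^2$ for the remaining coordinates, shows that acceptance forces $N\mathcal H<\Lambda\Psi(\tau)$.

*Part (ii).* Since $\Psi>N^{1/(4s+1)}$, a maximizing triple has $B\ge2$. Keep only $\lfloor B/2\rfloor$ of its sets, and replace $q$ by $q\wedge\lfloor B/2\rfloor$. Call the new triple $(q,B,m)$. It is admissible, and its value $\psi$ in (2) is at least $\Psi/3$. The retained sets hold at most two thirds of the plots. Put

$$
d_0=(qm/\sqrt B)^{2/(4s+1)}\ge1,\qquad\text{so that}\qquad\psi=qmd_0^{-2s}=\sqrt{Bd_0}, \tag{9}
$$

and let $d=\lceil d_0\rceil$.

Under the null, take $\theta=0$ and standard normal errors. For the alternative, form $q$ disjoint batches of $\lfloor B/q\rfloor$ sets, and choose one set uniformly from each batch. Give each chosen set an independent coefficient $u$. Its coordinates $d+1,\dots,2d$ have equal magnitudes and independent random signs, its other coordinates are zero, and $\|u\|^2=c_1d^{-2s}$.

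On the chosen sets, use normal errors of variance $1-\|u\|^2$, a compensation used by Verzelen and Villers (2010). For small $c_1$, (A1) and (A3) hold. The Cauchy–Schwarz inequality gives $N\mathcal H\ge qm\|u\|^2/3\ge c\Psi$.

For one plot, Mehler's expansion shows that the likelihood ratios for $u$ and $u'$ have inner product $(1-\langle u,u'\rangle)^{-1}$ under the null. For independent draws, $z=\langle u,u'\rangle$ is sub-Gaussian with variance parameter $v=\|u\|^4/d$, and $|z|\le1/2$. By (9), $m^2v\le c_1^2B/q^2\le c_1^2$. Hence, for $N_S<2m$,

$$
\mathrm E(1-z)^{-N_S}\le\mathrm Ee^{N_S(z+z^2)}\le e^{N_S^2v}(1-4N_Sv)^{-1/4}\le1+Cm^2v .
$$

Different sets are independent under the null. The second moment of the full mixture likelihood ratio is therefore at most

$$
\big(1+Cm^2v/\lfloor B/q\rfloor\big)^q\le\exp(2Cq^2m^2v/B)\le\exp(2Cc_1^2).
$$

For small $c_1$, the total variation distance between the null and the mixture is at most $1/2$. ∎

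### S.5. PROOF OF THEOREM 3

As in Section S.3, only blocks with $d\le N^{1/(2s+1)}$ need attention. Each $A_{\mathcal F}$ satisfies the conditions of Lemma 4(c) with $q=|\mathcal F|$.

*The trace is small.* Let $P_*$ project onto the row space of $\Theta$, which has dimension at most $M$. Then

$$
\langle I-P_*,\Xi^\top A_{\mathcal F}\Xi\rangle=\langle I-P_*,W^\top A_{\mathcal F}W\rangle .
$$

By Lemma 4(c), $P_*$ is feasible in every block with probability at least $1-N^{-2}$. On this event the computed solution $P$ has trace at most $2M$, so $r\le4M$.

*Little signal is lost.* Put $f=\Theta(I-P)^{1/2}$ and $\mathcal E=\|f\|_F^2$. Although $f$ is random, it is constant on the true groups. Let $\mathcal G$ be a class, or a member of the list in Lemma 3 for the true partition, with size parameter $m$. Then

$$
\langle I-P,\Xi^\top A_{\mathcal G}\Xi\rangle
=\operatorname{tr}(f^\top A_{\mathcal G}f)+2\langle A_{\mathcal G}\Theta(I-P),W\rangle+\langle I-P,W^\top A_{\mathcal G}W\rangle .
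$$

Apply Lemma 4 with $t=M+C\log N$, which covers all such $\mathcal G$ at once. The following three bounds are uniform in $P$.

- The diagonal entries of $H_{\mathcal G}$ are at most $1/m$. So the first term is at least $E(\mathcal G)-\mathcal E/m$.
- The columns of $A_{\mathcal G}\Theta(I-P)$ lie in a nonrandom space of dimension at most $M$, and its Frobenius norm is at most $\sqrt{\mathcal E}$. By Lemma 4(b), the second term has absolute value at most $C\sqrt{M\lambda d\mathcal E}$.
- The third term has absolute value at most $|\operatorname{tr}W^\top A_{\mathcal G}W|+2M\|W^\top A_{\mathcal G}W\|_{\rm op}$. By Lemma 4(c), this is at most $CM^2\lambda(\sqrt{|\mathcal G|d}+d)$.

Suppose that $\mathcal E\ge2$, and take $\mathcal F\subseteq\mathcal C$ from Lemma 3, with triple $(q,B,m)$. The constraints in (4) bound the left side by $\lambda q\sqrt d$ for $\mathcal G=\mathcal F$, and by $\lambda\sqrt{|\mathcal C|d}$ for $\mathcal G=\mathcal C$. Using the better of the two gives

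$$
\mathcal E/\Lambda_1\le E(\mathcal F)\le\mathcal E/m+C\sqrt{M\lambda d\mathcal E}+CM^2\lambda(d+\sqrt{Bd}). \tag{10}
$$

Assumption (A1) also gives

$$
\mathcal E\le2\Lambda_1R^2qmd^{-2s}. \tag{11}
$$

If $m<2\Lambda_1$, then (11) and Lemma 1 give $\mathcal E\le\Lambda q\le\Lambda\Phi_M$. If $m\ge2\Lambda_1$, the term $\mathcal E/m$ in (10) can be absorbed into the left side, and we get $\mathcal E\le\Lambda M^2(d+\sqrt{Bd})$. Combining this with (11) and Lemma 1 yields

$$
\mathcal E\le\Lambda M^2\big[d+\min\{qmd^{-2s},\sqrt{Bd}\}\big]\le\Lambda M^2(\Phi_M+\Psi).
$$

The final bound also holds when $\mathcal E<2$.

*Segmentation.* Since $I-\hat\Pi\preceq2(I-P)$, we have $\|\Theta-\Theta\hat\Pi\|_F^2\le2\mathcal E$. Apply Lemma 2 to all the groups, with $\varphi=\varphi_0$. Together with Lemma 1, it shows that $\Theta$ is constant on a segmentation with at most $1+2|F|\le\Lambda\Phi_M$ intervals. The penalty of that segmentation in (5) is at most $\Lambda M\Phi_M$. Apply (7) with $U=\Theta\hat\Pi$, and sum over blocks. ∎

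### S.6. PROOF OF THEOREM 4

The first assertion follows from Theorem 1 and the second assertion, applied with $\eta/2$. Suppose that the second assertion fails. Then along some sequence with $N\to\infty$,

$$
\Psi\ge N^\eta\Phi_M,\qquad N\mathcal R(\hat\theta;\tau,M)<\Psi/\log^5N .
$$

We construct a test that contradicts (B2). The Gaussian conversion and rotation follow ideas of Ma and Wu (2015) and Brennan and Bresler (2020). The use of an independent copy to turn an estimator into a test follows Gao et al. (2017).

*Parameters.* Let $(q,B,m)$ attain $\Psi$. Define $d_0$ by (9), with $\psi=\Psi$, and put $d=\lceil d_0\rceil$.

Since $\Psi\ge N^\eta q\ge N^\eta\sqrt B$, (9) gives $d_0\ge N^{2\eta}$ and $m\ge N^\eta d_0^{2s}\ge N^\eta d_0$. Since $qm\le N$ and $\Psi\ge N^{1/(2s+1)}$, it also gives $d_0\le N^{1/(2s+1)}\le\sqrt{Bd_0}$. Thus $N^{2\eta}\le d_0\le B\le N$.

Set $q_0=\lfloor\sqrt B/\log N\rfloor$ and $d_1=\lfloor\sqrt d/\log N\rfloor$. Let $t$ be the largest power of two with $tq_0\le q$, and put

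$$
B_0=tq_0\lfloor B/(tq_0)\rfloor\in[B/2,B].
$$

These parameters satisfy the conditions of (B2), and the size of each part is a multiple of $t$. Take an instance of the planted clique problem with these parameters.

*Step 1: convert bits to Gaussian variables.* Let $\mu=1/\log N$, and let $\phi$ be the standard normal density. Let $g_1$ be the $N(\mu,1)$ density conditioned on $(-\infty,1/(2\mu)]$. For large $N$ we have $g_1\le2\phi$, so $g_0=2\phi-g_1$ is a density. Both can be sampled by rejection.

Replace each bit $b$ by an independent draw from $g_b$. A fair bit becomes exactly $N(0,1)$. The planted bits become $N(\mu,1)$, up to a total variation error of $o(1)$ for the whole matrix.

*Step 2: rotate and copy.* Split each part into blocks of $t$ rows, and multiply each block by an orthogonal Hadamard matrix. Call the result $Z$. With an independent standard Gaussian matrix $Z'$, put $Z^\pm=(Z\pm Z')/\sqrt2$.

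Given the planted positions, $Z^+$ and $Z^-$ are independent Gaussian matrices with identity covariance and a common mean $\Delta$. Under the null, $\Delta=0$. Under the alternative,

$$
\Delta=\mu(2t)^{-1/2}zy^\top,
$$

where $y$ indicates the planted columns and $z\in\{0,\pm1\}^{B_0}$ has $tq_0\in(q/2,q]$ nonzero entries. In that case

$$
\|\Delta\|_F^2=\delta^2:=\mu^2q_0d_1/2\asymp\Psi/\log^4N\to\infty .
$$

*Step 3: simulate a trial.* Match the rows to sets $S_1,\dots,S_{B_0}$ of the packing, and draw scores according to (B1). Let $\mathbf X_j$ contain scores $d+1,\dots,2d$ of the plots in $S_j$.

For large $N$ we have $d\le m$ and $m\ge N^\eta$. The standard bound on Gaussian operator norms then gives $\max_j\|\mathbf X_j\|_{\rm op}\le4\sqrt m$ with probability at least $1-Be^{-m/2}\to1$. On this event, generate the responses in $S_j$ as

$$
\frac{\mathbf X_jZ_j^+}{4\sqrt m}+e_j,\qquad e_j\sim N\Big(0,\ I-\frac{\mathbf X_j\mathbf X_j^\top}{16m}\Big),
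$$

where $Z_j^+$ is the $j$th row of $Z^+$, written as a column. Give all other plots independent standard normal responses.

Up to total variation $o(1)$, these data follow the model with standard normal errors. The coefficient on $S_j$ is $\Delta_j/(4\sqrt m)$, placed in coordinates $d+1,\dots,2d$, and all other coefficients are zero. There are at most three groups, and at most $\tau$ edges are cut. Moreover,

$$
\|\theta_k\|^2\le\frac{\delta^2}{8qm}=O\big(d^{-2s}/\log^4N\big).
$$

So the array belongs to $\mathcal P(\tau,M)$ for large $N$.

*Step 4: test.* Run $\hat\theta$ on the simulated trial. Let $\hat\Delta_j$ be $4\sqrt m$ times the plot-weighted average over $S_j$ of coordinates $d+1,\dots,2d$ of the estimates. Jensen's inequality gives $\|\hat\Delta-\Delta\|_F^2\le16N\mathcal L$. Declare the alternative if

$$
\langle\hat\Delta,Z^-\rangle>\tfrac14\delta\|\hat\Delta\|_F .
$$

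Under the null, $Z^-$ is standard Gaussian and independent of $\hat\Delta$. The rejection probability therefore tends to zero.

Under the alternative, the assumed risk bound and Markov's inequality give $\|\hat\Delta-\Delta\|_F\le\delta/4$ with probability tending to one. On this event, $\langle\hat\Delta,Z^-\rangle/\|\hat\Delta\|_F$ is conditionally normal with variance one and mean at least $3\delta/5$. The rejection probability therefore tends to one.

The procedure takes time polynomial in $N$, and hence in $B_0$. This contradicts (B2). ∎
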